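\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\setlist[enumerate]{label=(\roman*)}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\renewcommand{\H}{\bm{H}}
\newcommand{\G}{\bm{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Global optimality of majorization-minimization algorithms for NMF with the Kullback--Leibler divergence on rank-two data}
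\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for nonnegative matrix factorization (NMF) with the Kullback--Leibler divergence usually end at a Karush--Kuhn--Tucker (KKT) point.
We study when this point is globally optimal for the unregularized problem.
For data of rank two, every KKT point either is an exact factorization or has the loss of the best rank-one approximation, provided that the inner dimension is two or one factor is positive.
No condition on size, conditioning, or separation is needed.
For positive rank-two data and inner dimension two, we prove that the multiplicative updates and the majorization-minimization Bregman proximal gradient algorithm drive the loss to zero.
This holds from every positive initial point that improves on the rank-one approximation, and almost surely from a random splitting of that approximation.
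Extrapolation is allowed under a restriction on the restart parameter.
An approximate form of the dichotomy holds for perturbed data with bounded normalized entries, with constants independent of the dimensions.
The rank assumption is sharp: an exactly factorizable $4\times4$ matrix of rank three has a spurious local minimizer with positive factors.
\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a matrix $\X\in\R_+^{m\times n}$ by a product of two nonnegative matrices with a small inner dimension $r$.
For count data, the usual loss is the Kullback--Leibler (KL) divergence, which leads to the KL-NMF problem
\begin{align}
    \min_{\W\in\R_+^{m\times r},\,\H\in\R_+^{r\times n}} f(\W,\H):=D(\X,\W\H),\qquad
    D(\X,\Y):=\sum_{i,j}\Big(X_{ij}\log\frac{X_{ij}}{Y_{ij}}-X_{ij}+Y_{ij}\Big).\label{prob}
\end{align}
This is also maximum likelihood estimation for a two-way table with $r$ latent classes.

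Most algorithms for~\eqref{prob} are based on majorization-minimization.
Lee and Seung~\cite{LS} introduced the multiplicative updates (MU), which are of expectation-maximization (EM) type.
Takahashi, Tanaka, and Ikeda~\cite{TTI} proposed the majorization-minimization Bregman proximal gradient algorithm (MMBPG) and its extrapolated version (MMBPGe), and studied their convergence to KKT points under a coercive regularizer.
Other methods can be found in~\cite{HG,Lep,LCU}.
For Bregman methods whose iterates approach the boundary, see~\cite{CFS,CS}.
For nonconvex problems, the guarantees in these works concern descent or stationarity.

Stationarity alone says little about a factorization.
The best rank-one approximation of $\X$ has a closed form~\cite{HV}, and splitting it into $r$ equal components gives a KKT point of~\eqref{prob} for every $r$.
What one would like to know is whether an algorithm finds a factorization when one exists, as the synthetic experiments of~\cite{TTI} suggest.
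This cannot be expected in full generality, because exact NMF is NP-hard~\cite{Vav}.
With the Frobenius loss and arbitrary data, even $r=2$ is NP-hard~\cite{Van}.

Global optimality is understood in several related problems.
Unconstrained least-squares factorization has no spurious local minimizers~\cite{BH}, and this extends to well-conditioned losses~\cite{ZLTW}.
General entrywise weights destroy the property already at rank one~\cite{SJ}, and the weights $X_{ij}/Y_{ij}^2$ in the Hessian of $D$ can be arbitrarily uneven.
For EM, Xu, Hsu, and Maleki~\cite{XHM} and Daskalakis, Tzamos, and Zampetakis~\cite{DTZ} proved global convergence at the population level for balanced mixtures of two Gaussians.
Jin et al.~\cite{Jin} found spurious optima for three Gaussians.
The analysis of two-component Bernoulli mixtures in~\cite{ZPT} overlaps with our setting when $m=n=2$.
Critical points and EM fixed points of~\eqref{prob} have been studied algebraically in~\cite{DR,HRS,KRS}.
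We know of no earlier result showing that MU or MMBPG(e) reaches a global optimum of~\eqref{prob} from a random initial point with $r\geq2$ and arbitrary $m$ and $n$.

In this paper, we prove such a result for data of rank two.
Let $F_1$ be the optimal value of~\eqref{prob} for $r=1$.
\begin{enumerate}
    \item If $\rank\X=2$, every KKT point has $f=0$ or $f=F_1$, provided that $r=2$ or one factor is positive (Theorem~\ref{thm:kkt}).
    If $\X$ is also positive and $r\geq2$, the points with $f=F_1$ are not local minimizers.
    \item If $\X$ is positive and $\rank\X=r=2$, then $\W^k\H^k\to\X$ for MU and MMBPG(e) from every positive initial point with $f<F_1$, and almost surely from a random splitting of the rank-one approximation (Theorems~\ref{thm:mu} and~\ref{thm:mmbpg}).
    The parameters of MMBPG(e) must satisfy Assumption~\ref{as:step}.
    We do not assume that the iterates are bounded or stay away from zero.
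    \item For $r=2$, every local minimizer is global for all data in an open set containing the positive rank-two matrices (Theorem~\ref{thm:open}).
    For data with bounded normalized entries, an approximate form of (i) holds uniformly in $m$, $n$, and $r$ (Theorem~\ref{thm:noise}).
    \item Statements (i) and (ii) fail for $\rank\X=r=3$ (Theorem~\ref{thm:three}).
\end{enumerate}
A nonnegative rank-two matrix can be factorized directly~\cite{CR}.
As in~\cite{DTZ,XHM}, our subject is the behavior of the likelihood and of the general-purpose algorithms used to optimize it.

After normalization, the data matrix is the entrywise product of the fitted matrix and the ratio of data to fit.
We test both against the nontrivial singular vector of the data.
The two resulting vectors agree in sign in every coordinate, whereas a vanishing gradient makes them orthogonal.
The symmetry between the two matrices is the maximum likelihood duality conjectured in~\cite{HRS} and proved by Draisma and Rodriguez~\cite{DR}.
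Our contribution is the sign argument, its extension to the boundary, and its use in the analysis of the algorithms.

Section~\ref{sec:pre} introduces the normalization and the algorithms.
Section~\ref{sec:kkt} analyzes KKT points, and Section~\ref{sec:conv} proves convergence to a global optimum.
Section~\ref{sec:concl} lists what remains open.

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, $\Z=(\W,\H)$, and $\Y=\W\H$.
A matrix is \emph{positive} if all its entries are positive.
The symbols $\odot$ and $\one$ denote the entrywise product and the all-ones vector, and $t^\pm=\max\{\pm t,0\}$.
The $l$th column of $\W$ is $\W_{\bullet,l}$, and the $l$th row of $\H$ is $\H_{l,\bullet}$.
When $r=2$, we put $l'=3-l$.
Throughout, $\X$ has no zero row or column.

\section{Preliminaries}\label{sec:pre}
\subsection{Normal Form and KKT Conditions}
Let $N=\sum_{i,j}X_{ij}$, $\bm p=\X\one/N$, and $\bm q=\X^\T\one/N$.
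We write $\E_i$ and $\E_j$ for averages with weights $p_i$ and $q_j$, and $\E$ for the average over all indices $i,j$ present.
At a feasible point with $f<\infty$, define
\begin{align*}
    x_{ij}=\frac{X_{ij}}{Np_iq_j},\qquad w_l(i)=\frac{W_{il}}{Np_i},\qquad h_l(j)=\frac{H_{lj}}{q_j},\qquad
    A_{ij}=\frac{Y_{ij}}{Np_iq_j}=\sum_{l}w_l(i)h_l(j).
\end{align*}
Let $B_{ij}=X_{ij}/Y_{ij}$ if $X_{ij}>0$ and $B_{ij}=0$ otherwise, and let $G_{ij}=B_{ij}-1$.
Then $x_{ij}=A_{ij}B_{ij}$ and $\E_ix_{ij}=\E_jx_{ij}=1$.
The gradients are $\nabla_{\W}f=-\G\H^\T$ and $\nabla_{\H}f=-\W^\T\G$, that is,
\begin{align}
    \frac{\partial f}{\partial W_{il}}=-\E_j[G_{ij}h_l(j)],\qquad
    \frac{\partial f}{\partial H_{lj}}=-N\,\E_i[w_l(i)G_{ij}].\label{eq:grad}
\end{align}
The kernel of the matrix $(x_{ij}-1)$ contains the kernel of $(x_{ij})$ and also $\bm q$, which lies outside the latter.
Hence $\rank\X\leq2$ implies
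\begin{align}
    x_{ij}=1+a_ib_j,\qquad \E a=\E b=0.\label{eq:normal}
\end{align}

\begin{definition}
A feasible point with $f<\infty$ is \emph{complementary} if $\Z\odot\nabla f(\Z)=\zero$.
It is a \emph{KKT point} if, in addition, $\nabla f(\Z)\geq\zero$.
\end{definition}

\begin{lemma}\label{lem:basic}
At a complementary point, the following statements hold.
\begin{enumerate}
    \item $\E_jA_{ij}=\E_iA_{ij}=1$ and $\E_j[A_{ij}G_{ij}]=0$.
    \item The number $\mu_i:=-\E_jG_{ij}$ equals $\sum_l\E[w_l]\,\partial f/\partial W_{il}$.
    \item If $r=2$ and $\X$ is positive, then $\W^\T\G\H^\T=\zero$.
    In this case, every KKT point has $\nabla f=\zero$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $0=-\sum_lw_l(i)\,\partial f/\partial W_{il}=\E_j[A_{ij}G_{ij}]=1-\E_jA_{ij}$, and similarly for columns.

(ii) By (i), $\sum_l\E[w_l]h_l(j)=1$ for every $j$. Now use~\eqref{eq:grad}.

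(iii) Let $\bm S=\W^\T\nabla_{\W}f=(\nabla_{\H}f)\H^\T=-\W^\T\G\H^\T$.
Its diagonal vanishes by complementarity.
If $S_{ll'}\neq0$, the first expression shows that $W_{il'}=0$ for some $i$, and the second that $H_{lj}=0$ for some $j$.
Then $Y_{ij}=0$, which contradicts $f<\infty$.
At a KKT point, all terms of the sums defining $\bm S$ are nonnegative.
Since $\W$ has no zero row and $\H$ has no zero column, the gradient vanishes.
\end{proof}

Part (i) appears in~\cite{HV}.
Problem~\eqref{prob} always has a global minimizer~\cite{FS}.
Consequently, the best rank-one approximation is $N\bm p\bm q^\T$, and $F_1=N\,\E[x\log x]$.

\subsection{Majorization-Minimization Algorithms}
MU applies the two updates
\begin{align}
    H_{lj}^+=H_{lj}\Big(1-\frac{\partial f/\partial H_{lj}}{\|\W_{\bullet,l}\|_1}\Big),\qquad
    W_{il}^+=W_{il}\Big(1-\frac{\partial f/\partial W_{il}}{\|\H_{l,\bullet}\|_1}\Big)\label{eq:mu}
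\end{align}
alternately, where the superscript $+$ marks the updated value.
Each minimizes, in one factor, the auxiliary function
\begin{align*}
    \hat f_k(\Z)=\sum_{i,j}\Big((\W\H)_{ij}-X_{ij}\sum_l\frac{W^k_{il}H^k_{lj}}{Y^k_{ij}}\log(W_{il}H_{lj})\Big)+\text{const},
\end{align*}
which majorizes $f$ and agrees with it at the current point $\Z^k$~\cite{LS}.
Terms with a zero coefficient are omitted.
Evaluating the decrease of $\hat f_k$ gives
\begin{align}
    f(\W,\H)-f(\W^+,\H)\geq\sum_l\|\H_{l,\bullet}\|_1\,D(\W^+_{\bullet,l},\W_{\bullet,l}),\label{eq:mudec}
\end{align}
and the same holds with the roles of the factors exchanged.

Let $\varphi(z)=z^2/2-\log z$, let $\phi(\Z)$ be the sum of $\varphi$ over the entries of $\Z$, and let $D_\phi(\Z,\Z')=\phi(\Z)-\phi(\Z')-\langle\nabla\phi(\Z'),\Z-\Z'\rangle$.
From a positive point $\Z^{-1}=\Z^0$, MMBPGe generates positive iterates by
\begin{align}
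    \bar\Z^k=\Z^k+\beta_k(\Z^k-\Z^{k-1}),\qquad
    \nabla\phi(\Z^{k+1})=\nabla\phi(\bar\Z^k)-\lambda_k\nabla\hat f_k(\bar\Z^k).\label{eq:mmbpg}
\end{align}
Here $\beta_k\in[0,1)$, and the restart rule ensures that $\bar\Z^k$ is positive and
\begin{align}
    D_\phi(\Z^k,\bar\Z^k)\leq\rho D_\phi(\Z^{k-1},\Z^k).\label{eq:restart}
\end{align}
MMBPG is the case $\beta_k=\rho=0$.
By~\cite[Theorem 4.1]{TTI}, there are explicit constants $L_k\geq1$, bounded uniformly in $k$, for which $L_k\phi\pm\hat f_k$ are convex.

\begin{assumption}\label{as:step}
For all $k$, $\lambda_kL_k\leq1$ and $0<\underline\lambda\leq\lambda_k\leq\overline\lambda$, where $2\rho\overline\lambda<\underline\lambda$.
\end{assumption}
This allows $\lambda_k=1/L_k$ in MMBPG, and any $\rho<1/2$ in MMBPGe with a constant step-size.
Under Assumption~\ref{as:step},~\cite[Lemma 3.5]{TTI} and~\eqref{eq:restart} give
\begin{align}
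    f(\Z^{k+1})+\frac1{\overline\lambda}D_\phi(\Z^k,\Z^{k+1})\leq f(\Z^k)+\frac{2\rho}{\underline\lambda}D_\phi(\Z^{k-1},\Z^k).\label{eq:descent}
\end{align}

\subsection{\L{}ojasiewicz Inequality}
\begin{lemma}[{\cite[Theorem 6.4]{BM}}]\label{lem:loj}
Let $F$ and $F'$ be continuous subanalytic functions on a compact subanalytic set, and suppose that $F$ vanishes wherever $F'$ does.
Then $|F|\leq C|F'|^\theta$ for some $C>0$ and $\theta\in(0,1]$.
\end{lemma}

\section{KKT Points of KL-NMF}\label{sec:kkt}
\subsection{Rank-Two Data}
For each row, define the nonnegative numbers
\begin{align*}
    P_i=\E_j[A_{ij}(B_{ij}-1)^2],\qquad R_i=\E_j[B_{ij}(A_{ij}-1)^2].
\end{align*}
They compare the $i$th row of $\Y$ with the data and with the rank-one approximation, respectively.

\begin{lemma}\label{lem:id}
For any $\X$ and any complementary point,
\begin{align*}
    \E_j[(x_{ij}-1)G_{ij}]=P_i+\mu_i,\qquad \E_j[(x_{ij}-1)(A_{ij}-1)]=R_i+\mu_i.
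\end{align*}
\end{lemma}
\begin{proof}
We have $(AB-1)(B-1)=A(B-1)^2+(A-1)(B-1)$, and the same identity holds with $A$ and $B$ exchanged.
By Lemma~\ref{lem:basic}(i), $\E_j[(A_{ij}-1)G_{ij}]=\mu_i$.
\end{proof}

\begin{theorem}[KKT points for rank-two data]\label{thm:kkt}
Let $\rank\X\leq2$, and let $\Z$ be a KKT point of~\eqref{prob}.
Suppose that $r=2$, or that $r$ is arbitrary and one of $\nabla_{\W}f(\Z)$ and $\nabla_{\H}f(\Z)$ vanishes.
The latter holds whenever $\W$ or $\H$ is positive.
Then either $\W\H=\X$, or $\W\H$ agrees with $N\bm p\bm q^\T$ on the support of $\X$ and $f(\Z)=F_1$.
\end{theorem}
\begin{proof}
With $a,b$ as in~\eqref{eq:normal}, let
\begin{align}
    u_i=\E_j[b_j(A_{ij}-1)],\qquad v_i=\E_j[b_jG_{ij}].\label{eq:uv}
\end{align}
Lemmas~\ref{lem:basic}(ii) and~\ref{lem:id} give
\begin{align}
    a_iu_i=R_i+\mu_i,\qquad a_iv_i=P_i+\mu_i,\qquad \mu_i\geq0.\label{eq:sign}
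\end{align}
If $a_i=0$, then $P_i=R_i=\mu_i=0$ and $x_{ij}=1$ for all $j$.
Hence $A_{ij}=B_{ij}=1$ and $u_i=v_i=0$.
For these rows, we interpret the quotients by $a_i$ below as zero.

We first show that
\begin{align}
    \E_i[w_l(i)P_i/a_i]=0\qquad\text{for all }l\in[r].\label{eq:orth}
\end{align}
Let $\Lambda_{lj}=-\E_i[w_l(i)G_{ij}]\geq0$ and $\tau_l=\E_j\Lambda_{lj}=\E_i[w_l(i)\mu_i]$.
Since $\E_i[w_l(i)v_i]=-\E_j[\Lambda_{lj}b_j]$, it follows from~\eqref{eq:sign} that
\begin{align}
    \E_i[w_l(i)P_i/a_i]=-\E_j[\Lambda_{lj}b_j]-\E_i[w_l(i)\mu_i/a_i].\label{eq:boundary}
\end{align}
If $\tau_l=0$, all $\Lambda_{lj}$ and all $w_l(i)\mu_i$ vanish, and~\eqref{eq:orth} holds.
This covers the case where one partial gradient vanishes.
If $r=2$ and $\tau_l>0$, then $b_j+1/a_i=x_{ij}/a_i$ turns the right-hand side of~\eqref{eq:boundary} into
\begin{align*}
    -\tau_l^{-1}\,\E\big[w_l(i)\,\mu_i\,\Lambda_{lj}\,x_{ij}/a_i\big].
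\end{align*}
Suppose that $w_l(i)\mu_i\Lambda_{lj}>0$.
Then $\partial f/\partial W_{il}=0$, so Lemma~\ref{lem:basic}(ii) gives $\partial f/\partial W_{il'}>0$ and thus $W_{il'}=0$.
Also, $\Lambda_{lj}>0$ gives $H_{lj}=0$.
Therefore $Y_{ij}=0$, and $x_{ij}=0$ because $f<\infty$.
Every term vanishes, which proves~\eqref{eq:orth}.

The vector $u=\sum_l\E[bh_l]\,w_l$ is a linear combination of the $w_l$.
Hence~\eqref{eq:sign} and~\eqref{eq:orth} imply
\begin{align*}
    0=\E_i[u_iP_i/a_i]=\E_i\big[P_i(R_i+\mu_i)/a_i^2\big].
\end{align*}
All terms are nonnegative, so every row satisfies $P_i=0$ or $R_i=\mu_i=0$.

Note that $P_i=0$ means $A_{ij}=x_{ij}$ for all $j$.
Suppose that $P_{i_0}=0$ for some $i_0$ with $a_{i_0}\neq0$, and let $i$ be any row with $\mu_i=0$.
By Lemma~\ref{lem:basic}(ii), $\partial f/\partial W_{il}=0$ for every $l$ with $w_l\not\equiv0$.
Hence
\begin{align*}
    0=\E_j[G_{ij}A_{i_0j}]=\E_j[G_{ij}(1+a_{i_0}b_j)]=a_{i_0}v_i,
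\end{align*}
and $P_i=0$ by~\eqref{eq:sign}.
Thus $P_i=0$ for all rows, and $\W\H=\X$.
If there is no such $i_0$, then $R_i=0$ for all rows.
In this case $A_{ij}=1$ wherever $X_{ij}>0$, and $f(\Z)=F_1$ because $\E A=1$.
\end{proof}

\begin{proposition}\label{prop:saddle}
Let $\X$ be positive, $\rank\X\geq2$, and $r\geq2$.
No point with $\W\H=N\bm p\bm q^\T$ is a local minimizer of~\eqref{prob}.
\end{proposition}
\begin{proof}
Here $\G=(x_{ij}-1)$ is nonzero and has zero row and column averages.
Such a point is therefore a KKT point only if $\G\H^\T=\zero$ and $\W^\T\G=\zero$.
At a local minimizer, these equations would hold at all nearby feasible points with the same product.
Choose a coordinate vector $\bm e_j$ with $\G\bm e_j\neq\zero$.

If $\W_{\bullet,l}=\zero$, adding $t\bm e_j^\T$ to $\H_{l,\bullet}$ violates the first equation.
A zero row of $\H$ is treated similarly.
Otherwise, replace $\H$ by $(1-t)\H+t\H\one\bm q^\T$ and $\W$ by $(1-t)\W+t\bm p\one^\T\W$ for small $t>0$.
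Both factors become positive, and the product is unchanged.
One of them has rank less than $r$, say $\W\bm z=\zero$ with $\bm z\neq\zero$.
Adding a small multiple of $\bm z\bm e_j^\T$ to $\H$ again violates the first equation.
\end{proof}

\begin{corollary}
Let $\X$ be positive with rank two.
For $r=2$, every local minimizer of~\eqref{prob} is global.
For $r\geq3$, every local minimizer with at least one positive factor is global.
\end{corollary}

\subsection{Perturbed Data}
\begin{theorem}\label{thm:open}
Let $r=2$.
Every positive rank-two matrix $\X^0$ has a neighborhood in $\R^{m\times n}$ such that, for all data in it, every local minimizer of~\eqref{prob} is global.
\end{theorem}
\begin{proof}
Let $\X^\nu\to\X^0$, and let $\Z^\nu$ be local minimizers with products $\Y^\nu$.
We claim that $\Y^\nu\to\X^0$.
By Lemma~\ref{lem:basic}, the gradients vanish and $\E_jA_{ij}=\E_jB_{ij}=1$.
The entries of $\Y^\nu$ are therefore bounded above and away from zero, and we may assume that $\Y^\nu\to\Y$.
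If $\rank\Y=2$, rescale so that the rows of $\H^\nu$ sum to one, and pass to a limit.
Theorem~\ref{thm:kkt} then gives $\Y=\X^0$.

Suppose that $\rank\Y=1$, so that $\G^\nu$ has a nonzero limit.
By Proposition~\ref{prop:saddle}, $\rank\Y^\nu=2$ for large $\nu$.
Since $\Y^\nu$ is positive, at most one of $\W_{\bullet,l'}$ and $\H_{l,\bullet}$ has a zero entry.
Replacing them by $\W_{\bullet,l'}+t\W_{\bullet,l}$ and $\H_{l,\bullet}-t\H_{l',\bullet}$, with small $t$ of a suitable sign, makes both positive and keeps the product.
Doing this for $l=1,2$ gives a positive local minimizer.
Hence $\Y^\nu$ locally minimizes $D(\X^\nu,\cdot)$ on the manifold of rank-two matrices.

Let $\sigma\bm y\bm z^\T$ be the second term in the singular value decomposition of $\Y^\nu$, and choose unit vectors with $\bm\xi^\T\G^\nu\bm\eta=\|\G^\nu\|_2$.
Replace this term by $\sigma(\bm y+t\bm\xi)(\bm z+t\bm\eta)^\T$.
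The second derivative of the loss at $t=0$ is $O(\sigma^2)-2\sigma\|\G^\nu\|_2$.
It is negative for large $\nu$ because $\sigma\to0$.
This contradiction proves the claim.

The matrix $\X^0$ is a nondegenerate minimizer of $D(\X^0,\cdot)$ on the rank-two manifold.
By the implicit function theorem, $D(\X^\nu,\cdot)$ has only one critical point on this manifold in a fixed neighborhood of $\X^0$ for large $\nu$.
The claim also applies to global minimizers, so their products eventually equal $\Y^\nu$.
\end{proof}

The neighborhood in Theorem~\ref{thm:open} may depend on the dimensions.
The next bound does not.

\begin{theorem}[Dimension-free stability]\label{thm:noise}
Suppose that $1/\kappa\leq x_{ij}\leq\kappa$ and $|x_{ij}-1-a_ib_j|\leq\delta\leq1$ for all $i,j$ and some vectors $a,b$.
Let $\Z$ be a KKT point with $r=2$, or a feasible point with $\nabla f(\Z)=\zero$ and arbitrary $r$.
Then
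\begin{align*}
    \min\{f(\Z),\,F_1-f(\Z)\}\leq CN\delta^{1/9},
\end{align*}
where $C$ depends only on $\kappa$.
\end{theorem}
\begin{proof}
In both cases $\nabla f(\Z)=\zero$.
The symbol $\lesssim$ hides constants depending only on $\kappa$.
After rescaling $a$ and $b$, we have $|a_i|,|b_j|\lesssim1$.
Both $A$ and $B$ have unit row and column averages, and~\eqref{eq:grad} gives $\E_j[A_{ij}B_{i'j}]=1$ and $\E_i[A_{ij}G_{ij'}]=0$ for all indices.
With $u,v$ as in~\eqref{eq:uv}, it follows that $\E u=\E v=\E[uv]=0$.
The inequality $\log t\leq t-1$ and Lemma~\ref{lem:id} give
\begin{align*}
    f/N=\E[x\log B]\leq\E P,\qquad (F_1-f)/N=\E[x\log A]\leq\E R.
\end{align*}
It suffices to bound $\eta:=\min\{\E P,\E R\}$, and we may assume that $\eta>C_0\delta$ for a large $C_0=C_0(\kappa)$.

Let $s_i=\E_j|G_{ij}|\leq2$ and $t_i=\E_j|A_{ij}-1|\leq2$.
Since $1/A\leq\kappa B$ and $1/B\leq\kappa A$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:id} yield
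\begin{align}
    s_i^2/\kappa\leq P_i\leq a_iv_i+\delta s_i,\qquad t_i^2/\kappa\leq R_i\leq a_iu_i+\delta t_i,\qquad |v_i|\lesssim s_i,\qquad |u_i|\lesssim t_i.\label{eq:noisy}
\end{align}
In particular, $\eta\lesssim1$.
Moreover, $a_iv_i\leq0$ implies $|v_i|\lesssim\delta$, and $a_iu_i\leq0$ implies $|u_i|\lesssim\delta$.
Hence $(u_iv_i)^-\lesssim\delta$, and $\E[uv]=0$ gives $\E|uv|\lesssim\delta$.

By~\eqref{eq:noisy}, $\E v^+=\frac12\E|v|\geq2c\eta$ for some $c=c(\kappa)>0$.
The rows with $v_i\geq c\eta$ contribute at least $c\eta$ to $\E v^+$.
One of them, say $i'$, therefore has $|u_{i'}|\lesssim\delta/\eta$.
For this row,~\eqref{eq:noisy} and $\eta>C_0\delta$ give $a_{i'}\gtrsim\eta$ and $t_{i'}\lesssim\sqrt{\delta/\eta}$.
Exchanging $u$ and $v$, we find a row $i$ with $a_i\gtrsim\eta$ and $s_i\lesssim\sqrt{\delta/\eta}$.

For $y,z>0$, we have $1/(yz)\geq1-(y-1)-(z-1)$.
Thus
\begin{align*}
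    1=\E_j[A_{ij}B_{i'j}]=\E_j\frac{x_{ij}x_{i'j}}{B_{ij}A_{i'j}}\geq\E_j[x_{ij}x_{i'j}]-\kappa^2(s_i+t_{i'}).
\end{align*}
Here $\E_j[x_{ij}x_{i'j}]-1=\E_j[(x_{ij}-1)(x_{i'j}-1)]=a_ia_{i'}\E[b^2]+O(\delta)$.
Finally, $\E_i|G_{ij}|\leq2$ gives $\eta\leq\E[(x-1)G]\lesssim\E|b|+\delta$, so $\E[b^2]\gtrsim\eta^2$.
Combining these estimates, we obtain $\eta^4\lesssim\sqrt{\delta/\eta}$, that is, $\eta^9\lesssim\delta$.
\end{proof}

\subsection{Rank-Three Data}
The next example uses a rank-two background to create uneven weights, which are known to cause spurious minimizers in rank-one approximation~\cite{SJ}.

\begin{theorem}\label{thm:three}
There is a $4\times4$ matrix $\X$ of rank three, with a positive exact factorization of inner dimension three, for which~\eqref{prob} with $r=3$ has a positive local minimizer satisfying $0<f<F_1$.
\end{theorem}
\begin{proof}
Let $\bm c_0=\one$, $\bm c_1=(1,1,-1,-1)^\T$, $\bm c_2=(1,-1,1,-1)^\T$, and $\bm c_3=\bm c_1\odot\bm c_2$.
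Put $\bm C_k=\bm c_k\bm c_k^\T$ and $t=1/200$, and define
\begin{align*}
    \Y=\bm C_0+\tfrac34\bm C_1-\tfrac34t\,\bm C_3,\qquad
    \X=\Y\odot(\bm C_0+t\bm C_2)=\bm C_0+\tfrac34(1-t^2)\bm C_1+t\,\bm C_2.
\end{align*}
Both have the form $\bm C_0+\alpha\bm C_1+\gamma\bm C_k$ with $0<\alpha\leq3/4$ and $|\gamma|\leq t$.
With $\bm y_\pm=\one\pm\sqrt\alpha\,\bm c_1$, such a matrix equals
\begin{align*}
    \frac12\bm y_-\bm y_-^\T+\frac14\sum_{s=\pm1}\Big(\bm y_++\frac{s}{10}\bm c_k\Big)\big(\bm y_++20s\gamma\,\bm c_k\big)^\T.
\end{align*}
All vectors here are positive because $\sqrt3/2+1/10<1$.
We have $0<D(\X,\Y)\leq\sum_{i,j}Y_{ij}G_{ij}^2=16t^2$, whereas Pinsker's inequality gives $F_1>4$.
It remains to show that $\Y$ locally minimizes $D(\X,\cdot)$ among singular matrices.

Let $\Y+\bm E$ be singular, where $\bm E=\sum_{k,l}\theta_{kl}\bm c_k\bm c_l^\T$ is small.
Taking a Schur complement gives
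\begin{align*}
    \theta_{22}=\theta_{20}\theta_{02}+\frac43\theta_{21}\theta_{12}-\frac4{3t}\theta_{23}\theta_{32}+O(\|\theta\|^3).
\end{align*}
Since $\G=t\bm C_2$,
\begin{align*}
    \frac{D(\X,\Y+\bm E)-D(\X,\Y)}{16}=-t\theta_{22}+\frac1{32}\sum_{i,j}\frac{X_{ij}}{Y_{ij}^2}E_{ij}^2+O(\|\theta\|^3).
\end{align*}
For $\chi=(\bm C_1)_{ij}\in\{\pm1\}$, we have $X_{ij}/Y_{ij}^2\geq\frac{1-t}{1+3t}(1+\frac34\chi)^{-1}\geq2(1-\frac34\chi)$.
Let $k\mapsto k^*$ exchange $0$ with $1$ and $2$ with $3$.
Up to third-order terms, the right-hand side is then at least
\begin{align*}
    \sum_{k,l}\Big(\theta_{kl}^2-\frac34\theta_{kl}\theta_{k^*l^*}\Big)+\frac43\theta_{23}\theta_{32}-t\theta_{20}\theta_{02}-\frac{4t}3\theta_{21}\theta_{12}.
\end{align*}
The variables $\theta_{23},\theta_{32}$ contribute $\theta_{23}^2+\theta_{32}^2-\frac16\theta_{23}\theta_{32}$.
The other variables contribute at least a quarter of the sum of their squares to the first sum, which dominates the last two terms.
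The quadratic form is therefore positive definite.
\end{proof}
This local minimizer has zero gradient, so it is a fixed point of MU and MMBPG(e).

\section{Convergence to a Global Optimum}\label{sec:conv}
\begin{assumption}\label{as:data}
The matrix $\X$ is positive and $\rank\X=r=2$.
The initial point $\Z^0$ is positive, and either $f(\Z^0)<F_1$, or $f(\Z^0)=F_1$ and $\nabla f(\Z^0)\neq\zero$.
\end{assumption}

\begin{remark}[Random splitting]\label{rem:init}
Draw $\xi\in(0,1)^n$ from any distribution with a density, and set
\begin{align*}
    W^0_{i1}=W^0_{i2}=Np_i,\qquad H^0_{1j}=q_j\xi_j,\qquad H^0_{2j}=q_j(1-\xi_j).
\end{align*}
Then $f(\Z^0)=F_1$ and $\partial f/\partial W_{i1}=-a_i\E[b\xi]$.
The condition on $\Z^0$ therefore holds almost surely.
This initialization uses only the row and column sums of $\X$.
\end{remark}

Descent alone does not exclude complementary points that violate the KKT conditions.
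We first describe these points and then show that neither algorithm is trapped by them.

\subsection{Complementary Points}
Let Assumption~\ref{as:data} hold, and fix $F<F_1$.
If $f(\Z)\leq F$, then $\rank\Y=2$.
We can therefore rescale the components so that the rows of $\H$ sum to one, and we denote the result by $\hat\Z$.
Let $\K$ be the set of these normalized points.
On $\K$, the entries of $\Y$ are bounded above and away from zero, and $W_{il}\leq\sum_jY_{ij}$.
Hence $\K$ is compact and semianalytic, $f$ is analytic near $\K$, and the column sums of $\W$ are bounded away from zero on $\K$.

Given $\Z\in\K$, partition $[m]$ into the nonempty sets among $I_l=\{i:W_{il}=0\}$, $l=1,2$, and the remaining singletons.
Partition $[n]$ in the same way using the zeros of $\H$.
Let $\tilde a_i$ and $\tilde b_j$ be the weighted averages of $a$ and $b$ over the classes of $i$ and $j$.

\begin{lemma}\label{lem:merge}
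Every complementary point of $\K$ satisfies $A_{ij}=1+\tilde a_i\tilde b_j$.
In particular, these points have only finitely many products $\W\H$.
\end{lemma}
\begin{proof}
Sum the rows of $\X$ and $\W$ within each row class, and the columns of $\X$ and $\H$ within each column class.
The rows of $\W$ in one class are proportional.
By Lemma~\ref{lem:basic}(i), $w_l$ is therefore constant on each row class, and likewise $h_l$ is constant on each column class.
Thus $A$ is constant on each block, and the matrix $G$ of the merged problem consists of the weighted block averages of $G$.
By~\eqref{eq:grad}, each row of the merged gradient with respect to $\W$ is the weighted average of the corresponding original rows.

For a row outside $I_1\cup I_2$, this average is zero.
For the class $I_l$, its $l'$th entry is zero by complementarity.
Its $l$th entry is a multiple of $(\W^\T\nabla_{\W}f)_{l'l}$, which is zero by Lemma~\ref{lem:basic}(iii).
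The same argument applies to $\H$, so the merged point has zero gradient.
The merged data have normal form $1+\tilde a\tilde b$, and the merged product has rank two.
By Theorem~\ref{thm:kkt}, the merged factorization is exact.
\end{proof}

\begin{lemma}\label{lem:orient}
There is a continuous map $\varsigma:\K\to\{\pm1\}$ that equals $\sign\E[aw_1]$ at every complementary point.
\end{lemma}
\begin{proof}
Rescale the rows of $\W$ and the columns of $\H$ so that the product has the row and column sums of $\X$~\cite{Sin}.
The logarithms of the scaling factors minimize the loss, which is strictly convex and coercive in these variables modulo one common scalar.
After fixing that scalar, the scaling is unique, depends continuously on $\Z$, and does not increase $f$.
At complementary points it is trivial by Lemma~\ref{lem:basic}(i).
At the scaled point,
\begin{align*}
    0<\E[x\log A]\leq\E[x(A-1)]=\sum_l\E[aw_l]\,\E[bh_l],\qquad 0=\E[aA]=\sum_l\E[aw_l]\,\E[h_l].
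\end{align*}
If $\E[aw_1]=0$, the second relation gives $\E[aw_2]=0$, contradicting the first.
We define $\varsigma$ as the sign of $\E[aw_1]$ at the scaled point.
\end{proof}

Put $\varsigma_1=\varsigma$ and $\varsigma_2=-\varsigma$, and define four functions on $\K$ by
\begin{align}
    T_l=\E_i\Big[(\|a\|_\infty+\varsigma_la_i)\frac{\partial f}{\partial W_{il}}\Big],\qquad
    T_{l+2}=\E_j\Big[(\|b\|_\infty+\varsigma_lb_j)\frac{\partial f}{\partial H_{lj}}\Big],\qquad l=1,2.\label{eq:T}
\end{align}
Once $\varsigma$ is fixed, each is a fixed nonnegative combination of partial derivatives.

\begin{lemma}\label{lem:test}
At every complementary point of $\K$, we have $T_1,\ldots,T_4\leq0$.
If all four vanish, then $\W\H=\X$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:merge}, $h_1$ and $h_2$ span the same space as $1$ and $\tilde b$.
Since $\E h_l=1$, there are $s_1\neq s_2$ with
\begin{align*}
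    h_l=1+s_l\tilde b,\qquad w_l=\frac{\tilde a-s_{l'}}{s_l-s_{l'}},\qquad w_1+w_2=1.
\end{align*}
We have $\E[aw_l]=\E[\tilde a^2]/(s_l-s_{l'})$, so $\varsigma_l=\sign(s_l-s_{l'})$.
Now $G_{ij}=(a_ib_j-\tilde a_i\tilde b_j)/A_{ij}$ and $h_l(j)=A_{ij}+(s_l-\tilde a_i)\tilde b_j$.
Averaging first within column classes gives
\begin{align*}
    \frac{\partial f}{\partial W_{il}}=-(a_i-\tilde a_i)(s_l-\tilde a_i)\zeta_i,\qquad \zeta_i:=\E_j[\tilde b_j^2/A_{ij}]>0.
\end{align*}
The factor $(s_l-\tilde a_i)\zeta_i$ is constant on row classes, and $s_l-\tilde a_i=(s_l-s_{l'})w_{l'}(i)$.
Therefore
\begin{align*}
    T_l=-|s_1-s_2|\,\E_i[(a_i-\tilde a_i)^2w_{l'}(i)\zeta_i]\leq0,
\end{align*}
and $T_1=T_2=0$ implies $a=\tilde a$.

The vector $\tilde a$ takes both signs, and its entries lie between $s_1$ and $s_2$.
Thus $\E[bh_l]=s_l\E[\tilde b^2]$ also has sign $\varsigma_l$.
Rescaling components does not change the signs in~\eqref{eq:T}, so the same argument applies to the transposed problem.
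It gives $T_3,T_4\leq0$, with $b=\tilde b$ if both vanish.
\end{proof}

\subsection{Multiplicative Updates}
\begin{theorem}[Global optimality of MU]\label{thm:mu}
Under Assumption~\ref{as:data}, the iterates of MU satisfy $f(\Z^k)\to0$ and $\W^k\H^k\to\X$.
\end{theorem}
\begin{proof}
The iterates remain positive.
By~\eqref{eq:mudec}, $f(\Z^k)\leq F<F_1$ for some $F$ and all $k\geq1$.
The updates commute with rescaling of components, so we may normalize after each update and work in $\K$.
The decreases in~\eqref{eq:mudec} are summable, so the changes made by both updates tend to zero.
Hence the set $\Omega$ of accumulation points is compact and connected, and by~\eqref{eq:mu} it consists of complementary points.
By Lemma~\ref{lem:merge}, the product is a constant matrix $\Y^*$ on $\Omega$, and so $\G$ is constant there as well.

Suppose that $\Y^*\neq\X$.
By Theorem~\ref{thm:kkt}, some partial derivative is negative at some point of $\Omega$.
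We treat $\partial f/\partial W_{il}<0$, the case of $\H$ being the same.
At every point of $\Omega$, the row space of $\H$ equals that of $\Y^*$.
The $i$th row of $-\G\H^\T$ is therefore nonzero throughout $\Omega$.
It has exactly one nonzero entry, by complementarity and because the $i$th row of $\W$ is nonzero.
By connectedness, the position and the sign of this entry are constant on $\Omega$.

Thus $\partial f/\partial W_{il}\leq-\epsilon<0$ at all late iterates.
The normalizing factors tend to one, so each late iteration multiplies $\hat W_{il}$ by at least $1+\epsilon/2$.
This contradicts the compactness of $\K$.
\end{proof}

\subsection{Bregman Proximal Gradient Algorithms}
The iteration~\eqref{eq:mmbpg} does not commute with rescaling, and $f$ is not level-bounded.
We control the scales by an almost conserved quantity, analogous to the balancedness law for gradient flow on matrix factorizations~\cite{DHL}.

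\begin{theorem}[Global optimality of MMBPG(e)]\label{thm:mmbpg}
Under Assumptions~\ref{as:step} and~\ref{as:data}, the iterates of MMBPG and MMBPGe satisfy $f(\Z^k)\to0$ and $\W^k\H^k\to\X$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on the sequence but not on $k$, and all estimates are for large $k$.

\emph{Step 1: descent.}
Summing~\eqref{eq:descent} with $c=1/\overline\lambda-2\rho/\underline\lambda>0$ gives
\begin{align*}
    f(\Z^k)+c\sum_{s=0}^{k-1}D_\phi(\Z^s,\Z^{s+1})\leq f(\Z^0).
\end{align*}
If $\nabla f(\Z^0)\neq\zero$, then $\Z^1\neq\Z^0$.
Hence $\hat\Z^k\in\K$ for some $F<F_1$ and all $k\geq1$.
The sequence $f(\Z^k)+D_\phi(\Z^{k-1},\Z^k)/\overline\lambda$ is nonincreasing, so $f(\Z^k)$ converges.
Let $z$ range over the entries of $\Z$, and put
\begin{align*}
    d_k=\max_z\big(|z^{k+1}-z^k|+|\log(z^{k+1}/z^k)|\big),\qquad e_k=d_k+d_{k-1}.
\end{align*}
The entry $z$ contributes $\frac12(z^k-z^{k+1})^2+t-1-\log t$, with $t=z^k/z^{k+1}$, to $D_\phi(\Z^k,\Z^{k+1})$.
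Thus $\sum_ke_k^2<\infty$.
It follows that $\hat\Z^{k+1}-\hat\Z^k\to\zero$, so $\varsigma(\hat\Z^k)$ is eventually constant.
Let $\K'$ be the part of $\K$ on which $\varsigma$ takes this value.
It is a union of connected components of $\K$, hence compact and semianalytic.

We also have $D_\phi(\Z^k,\bar\Z^k)=(1+o(1))\beta_k^2D_\phi(\Z^{k-1},\Z^k)$.
When $\Z^k=\Z^{k-1}$, we may set $\beta_k=0$.
Since $\rho<1/2$,~\eqref{eq:restart} then gives $\beta_k\leq3/4$.

\emph{Step 2: dual increments.}
Let $M_k$ be the maximum of $1$ and all entries of $\Z^0,\ldots,\Z^k$.
For an entry $z$, let $g^k$ and $\bar g^k$ be the corresponding entries of $\nabla f(\Z^k)$ and $\nabla\hat f_k(\bar\Z^k)$.
For $z=W_{il}$,
\begin{align*}
    \bar g^k=\sum_j\bar H^k_{lj}-\frac{W^k_{il}}{\bar W^k_{il}}\sum_j\frac{X_{ij}H^k_{lj}}{Y^k_{ij}},
\end{align*}
and the formula for $H_{lj}$ is symmetric.
The ratios $X_{ij}/Y^k_{ij}$ and the products $W^k_{il}H^k_{lj}$ are bounded, and $\bar z^k/z^k=1+O(e_k)$.
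Therefore
\begin{align}
    g^k=O(M_k),\qquad \bar g^k=g^k+O(M_ke_k),\qquad \bar z^k\bar g^k=z^kg^k+O(e_k).\label{eq:gbar}
\end{align}
Let $\Delta_k(z)=\varphi'(z^{k+1})-\varphi'(z^k)$.
The identity $\varphi'(y)-\varphi'(z)=(y-z)(1+1/(yz))$ and~\eqref{eq:mmbpg} give
\begin{align*}
    \Delta_k(z)=\beta_k(1+O(e_k))\Delta_{k-1}(z)-\lambda_k\bar g^k.
\end{align*}
Since $M_k$ is nondecreasing and $\beta_k\leq3/4$, we obtain $\Delta_k(z)=O(M_k)$.
Using this bound and $1/z=z-\varphi'(z)$, we find
\begin{align}
    \Delta_k(z)=\beta_k\Delta_{k-1}(z)-\lambda_kg^k+O(M_ke_k),\qquad 1/z^k=O(kM_k).\label{eq:dual}
\end{align}
Multiplying~\eqref{eq:mmbpg} by $\bar z^k$ gives
\begin{align}
    -\lambda_k\bar z^k\bar g^k=\bar z^k(z^{k+1}-\bar z^k)+1-\bar z^k/z^{k+1}.\label{eq:zg}
\end{align}
The residual $\varepsilon(\Z)=\|\Z\odot\nabla f(\Z)\|_F$ is invariant under rescaling of components.
By~\eqref{eq:gbar} and~\eqref{eq:zg},
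\begin{align}
    \varepsilon(\hat\Z^k)=O(M_ke_k).\label{eq:res}
\end{align}

\emph{Step 3: growth of the factors.}
Let $\psi(z)=z^2/2+\log z$.
The right-hand side of~\eqref{eq:zg} equals $\psi(z^{k+1})-\psi(\bar z^k)+O(e_k^2)$.
Taylor expansion also gives $\psi(\bar z^k)-\psi(z^k)=\beta_k(\psi(z^k)-\psi(z^{k-1}))+O(e_k^2)$.
Fix $l$, and set
\begin{align*}
    Q_k=\sum_i\psi(W^k_{il})-\sum_j\psi(H^k_{lj}).
\end{align*}
The function $\hat f_k$ depends only on the products $W_{il}H_{lj}$.
Hence the sum of $\bar z^k\bar g^k$ over $\W_{\bullet,l}$ equals its sum over $\H_{l,\bullet}$, and
\begin{align*}
    Q_{k+1}-Q_k=\beta_k(Q_k-Q_{k-1})+O(e_k^2).
\end{align*}
Thus $\sum_k|Q_{k+1}-Q_k|<\infty$, and $Q_k$ is bounded.
If $W^k_{il}\geq1$, the entries of $\H^k_{l,\bullet}$ are bounded by those of $\Y^k$.
Then $\sum_{i'}\psi(W^k_{i'l})$ is bounded above, and~\eqref{eq:dual} gives $(W^k_{il})^2=O(\log(kM_k))$.
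The same holds for the entries of $\H^k$.
Consequently,
\begin{align}
    M_k=O(\sqrt{\log k}).\label{eq:growth}
\end{align}

\emph{Step 4: averaging.}
Let $T$ be one of the functions in~\eqref{eq:T}, restricted to $\K'$, and let $\omega_z\geq0$ be its coefficients.
Write $t_k=T(\hat\Z^k)$.
By Lemma~\ref{lem:test}, $T^+$ vanishes wherever $\varepsilon$ does.
Lemma~\ref{lem:loj} and~\eqref{eq:res} give $t_k^+=O(M_ke_k^\theta)$ for some $\theta\in(0,1]$.
Fix a large $k_0$, and let sums run over $k_0\leq k\leq K$.
By H\"older's inequality,
\begin{align}
    \sum e_k=O(K^{1/2}),\qquad \sum t_k^+=O(M_KK^{1-\theta/2}).\label{eq:plus}
\end{align}

We have $\sum_z\omega_zg^k=\sigma_kt_k$, where $\sigma_k$ is $\|\H^k_{l,\bullet}\|_1$ or its reciprocal.
Both $\sigma_k$ and $1/\sigma_k$ are $O(M_k)$, because $\|\W^k_{\bullet,l}\|_1\|\H^k_{l,\bullet}\|_1$ is bounded away from zero.
By~\eqref{eq:dual}, $y_k=\sum_z\omega_z\Delta_k(z)$ satisfies
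\begin{align*}
    y_k=\beta_ky_{k-1}-\lambda_k\sigma_kt_k+O(M_ke_k).
\end{align*}
Unrolling this recursion and summing gives
\begin{align*}
    \sum y_k=O(1)+\sum\gamma_k\big(-\lambda_k\sigma_kt_k+O(M_ke_k)\big),\qquad
    \gamma_k=\sum_{s=k}^K\beta_{k+1}\cdots\beta_s\in[1,4],
\end{align*}
where the empty product is one.
The left-hand side telescopes.
Since $\varphi'(z)\leq z$ and $\omega_z\geq0$, it is at most $O(M_{K+1})$.
Together with~\eqref{eq:growth} and~\eqref{eq:plus}, this yields
\begin{align*}
    \sum t_k^-=O\big(M_{K+1}^3K^{1-\theta/2}\big)=o(K).
\end{align*}
By~\eqref{eq:res},~\eqref{eq:growth}, and~\eqref{eq:plus}, the averages of $\varepsilon+|T_1|+\cdots+|T_4|$ along $\hat\Z^k$ therefore tend to zero.
A subsequence of $\hat\Z^k$ converges to a complementary point at which all four functions vanish.
By Lemma~\ref{lem:test}, $f=0$ there.
Since $f(\Z^k)$ converges, its limit is zero, and $\W^k\H^k\to\X$.
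\end{proof}

\section{Conclusions}\label{sec:concl}
For positive rank-two data and inner dimension two, any improvement on the rank-one approximation is enough for MU and MMBPG(e) to reach the global optimum.
The underlying dichotomy holds for every inner dimension when one factor is positive, has stable versions for perturbed data, and fails for data of rank three.

Several cases are not settled here.
For rank-two data and $r\geq3$, we have not excluded spurious KKT points with zeros in both factors.
Our convergence theorems concern the product $\W^k\H^k$ and give no rate.
They do not cover noisy data, regularization, or the restart parameter $\rho=0.999$ used in the experiments of~\cite{TTI}.

\end{document}
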